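\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, mathrsfs, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}

\title{A short proof of the complete exactness of augmented Lagrangians for constrained
optimization problems in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note concerns an augmented Lagrangian of Di Pillo--Grippo type for problems with equality
and inequality constraints in Hilbert spaces. We give a short self-contained proof of
Dolgopolik's theorem on the complete exactness of this function. The proof rests on one explicit
direction that decreases both the augmented Lagrangian and the residual of the constraints. It
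also shows that one hypothesis of the theorem, the existence of global minimizers of the
augmented Lagrangian, can be deleted. An application to the optimal control of linear evolution
equations is included.
\end{abstract}

\section{Introduction}

An augmented Lagrangian is called exact if, for all large values of the penalty parameter, a
constrained problem can be solved by minimizing this function once, jointly in the primal and dual
variables. Such functions were introduced by Di Pillo and Grippo
\cite{DiPilloGrippo79,DiPilloGrippo82} and refined, among others, by Di Pillo and Lucidi
\cite{DiPilloLucidi}. Bertsekas \cite{Bertsekas} related them to Fletcher's smooth penalty function
\cite{Fletcher} and used them as merit functions for Newton's method.

Dolgopolik \cite{PartI,PartII} carried the theory over to Hilbert spaces. The general theorem of
the second paper \cite[Thm.~1]{PartII} describes the optimal value, the minimizers and the
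stationary points of the augmented Lagrangian without assuming weak lower semicontinuity or
boundedness of sublevel sets. It assumes instead that the augmented Lagrangian attains its minimum
for arbitrarily large values of the penalty parameter. The only proof known to us is the one in
\cite{PartII}, and most of its work is done in \cite{PartI}. It uses the differentiability and the
formulae for the gradient (Prop.~3.1), a priori bounds (Lemma~3.2 and the proof of Thm.~3.5), a
lower estimate for the norm of the gradient (Lemmas~4.2 and 4.3), and two further results on
exactness (Lemma~5.2 and the proof of Thm.~5.7).

Our goal is to prove the theorem directly, without computing or estimating the gradient at a
general point. We keep the slacks of the inequality constraints as independent variables and
differentiate along a single direction. Its primal part is a Gauss--Newton step for the
constraints. Its dual part is chosen so that all terms of first order in the constraint residual
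cancel, after which the penalty term dominates. Since this direction also decreases the residual,
Ekeland's principle makes the assumption on the existence of minimizers unnecessary.

What we add is this direction and its twofold use. The other ingredients are known. The slack form
of an augmented Lagrangian is classical \cite{Rockafellar,DiPilloGrippo82}, and Newton-type descent
directions for exact augmented Lagrangians appear in \cite{Bertsekas}. The operator $E$ below is
taken from \cite{PartI}, and our Lemma~\ref{lem:Bounds} is a version of \cite[Lemma~3.2]{PartI} and
\cite[Lemma~1]{PartII}, which we prove again. The multiplier function $y(x)$ is that of Fletcher
\cite{Fletcher} and Glad and Polak \cite{GladPolak}, and we use it to compare local minimizers in
the standard way. The idea of applying Ekeland's principle to the norm of a residual goes back to
Ioffe \cite{Ioffe}.

Section~\ref{sect:Prelim} contains the statement of the theorem and the notation, and
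Section~\ref{sect:Proof} contains the proof. In Section~\ref{sect:Control} we answer a question on
optimal control raised in \cite{PartII}.

\section{Preliminaries}
\label{sect:Prelim}

We first describe the setting of \cite{PartII} and then rewrite the augmented Lagrangian with
slack variables.

\subsection{Exact augmented Lagrangians}

Throughout, $X$ and $H$ are real Hilbert spaces, and the maps $f \colon X \to \mathbb{R}$,
$F \colon X \to H$ and $g = (g_1, \ldots, g_m) \colon X \to \mathbb{R}^m$ are continuously
Fr\'{e}chet differentiable. We write $|\cdot|$ for the Euclidean norm. Maxima of vectors and
inequalities between them are taken coordinate-wise. Consider the problem
\[
  \min \enspace f(x) \quad \text{subject to} \quad F(x) = 0, \quad g(x) \le 0.
  \eqno{(\mathcal{P})}
\]
Multipliers are written as $y = (\lambda, \mu)$ and belong to the Hilbert space
$Y = H \times \mathbb{R}^m$. Put
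$L(x, y) = f(x) + \langle \lambda, F(x) \rangle + \langle \mu, g(x) \rangle$. A pair $(x, y)$ is a
\textit{KKT point} if $x$ is feasible, $\nabla_x L(x, y) = 0$, $\mu \ge 0$, and $\mu_i g_i(x) = 0$
for all $i$.

Let $A(x) \colon X \to Y$ be the derivative of $(F, g)$ at $x$, and define
\begin{gather} \notag
  \Delta(x) y = \big( 0, (g_i(x)^2 \mu_i)_{i = 1}^m \big), \qquad E(x) = A(x) A(x)^* + \Delta(x),
  \\ \label{eq:R}
  R(x, y) = A(x) \nabla_x L(x, y) + \Delta(x) y = A(x) \nabla f(x) + E(x) y.
\end{gather}
In this notation the functions $\eta$ and $Q$ of \cite{PartI,PartII} are
\[
  \eta(x, y) = \tfrac{1}{2} \| R(x, y) \|^2, \qquad Q(x)[y] = \tfrac{1}{2} \| E(x) y \|^2.
\]

The augmented Lagrangian depends on two auxiliary functions. The first,
$\phi \colon [0, +\infty) \to [0, +\infty]$, is convex, non-decreasing and lower semicontinuous,
vanishes exactly at zero, and is finite at some positive point. The second,
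$\psi \colon \mathbb{R}^m_+ \to \mathbb{R}$, is concave and continuously differentiable, with
$\psi(\cdot) \le \psi(0)$ and $\psi(0) > 0$. Set
\begin{gather*}
  b(x) = \psi\big( \max\{ g(x), 0 \} \big), \qquad p(x, \mu) = \frac{b(x)}{1 + |\mu|^2},
  \\
  \Omega = \big\{ x \in X \bigm| b(x) > 0, \ \phi(\| F(x) \|^2) < + \infty \big\}.
\end{gather*}
For $c > 0$ and $x \in \Omega$ let $v_c(x, \mu) = \max\{ g(x), - c^{-1} p(x, \mu) \mu \}$ and
\begin{multline} \label{eq:AugmLagr}
  \mathscr{L}(x, y, c) = f(x) + \langle \lambda, F(x) \rangle
  + \frac{c}{2} \big( 1 + \| \lambda \|^2 \big) \phi(\| F(x) \|^2)
  \\
  + \langle \mu, v_c(x, \mu) \rangle + \frac{c}{2 p(x, \mu)} |v_c(x, \mu)|^2 + \eta(x, y).
\end{multline}
For $x \notin \Omega$ put $\mathscr{L}(x, y, c) = + \infty$. A point is \textit{stationary} for
$\mathscr{L}(\cdot, c)$ if the Fr\'{e}chet derivative exists and vanishes there. Finally, let
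\begin{align*}
  S_c(\gamma) &= \big\{ (x, y) \in \Omega \times Y \bigm| \mathscr{L}(x, y, c) \le \gamma \big\},
  \\
  \Omega_r(\gamma) &= \big\{ x \in \Omega \bigm|
  f(x) + r \big( \| F(x) \|^2 + |\max\{ g(x), 0 \}|^2 \big) \le \gamma \big\}.
\end{align*}

\begin{theorem} \label{thm:Main}
Suppose that the optimal value $f_*$ of $(\mathcal{P})$ is finite and that:
\begin{enumerate}
\item $f$, $F$ and $g$ are of class $C^2$ on $\Omega$, $\phi$ is of class $C^1$ on $\dom \phi$,
and $\phi'(0) > 0$;

\item for some $r > 0$, $\varepsilon > 0$ and $\gamma > f_*$, the maps $f$, $F$, $g$ and their
derivatives of the first two orders are bounded on $V := \Omega_r(\gamma + \varepsilon)$;

\item for some $\sigma > 0$, one has $Q(x)[y] \ge \sigma \| y \|^2$ whenever $x \in V$ and
$y \in Y$.
\end{enumerate}
Then there is $c_* > 0$ such that for every $c \ge c_*$ the function $\mathscr{L}(\cdot, c)$ is
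completely exact on $S_c(\gamma)$, which means that:
\begin{enumerate}
\item the infimum of $\mathscr{L}(\cdot, c)$ over $X \times Y$ equals $f_*$;

\item its global minimizers are exactly the KKT points $(x, y)$ for which $x$ is a global solution
of $(\mathcal{P})$;

\item its stationary points in $S_c(\gamma)$ are exactly the KKT points $(x, y)$ with
$f(x) \le \gamma$;

\item each of its local minimizers $(x, y) \in S_c(\gamma)$ is a KKT point for which
$f(x) \le \gamma$ and $x$ is a local solution of $(\mathcal{P})$.
\end{enumerate}
\end{theorem}

\begin{remark}
This is \cite[Thm.~1]{PartII} without its fourth assumption, which requires
$\mathscr{L}(\cdot, c_n)$ to attain a global minimum along a sequence $c_n \to + \infty$. We also
do not assume that $(\mathcal{P})$ has a solution or that multipliers exist, and we do not need the
condition on the partial derivatives of $\psi$ imposed in \cite[Sect.~2]{PartI}.
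\end{remark}

\subsection{Slack variables and Ekeland's principle}

For $\xi = (x, y, s) \in Z := \Omega \times Y \times \mathbb{R}^m_+$ put $v = g(x) + s$ and call
$w = w(\xi) = (F(x), v) \in Y$ the \textit{residual}. Define
\begin{align*}
  P(\xi) &= \frac{1}{2} \big( 1 + \| \lambda \|^2 \big) \phi(\| F(x) \|^2)
  + \frac{|v|^2}{2 p(x, \mu)},
  \\
  \Phi_c(\xi) &= f(x) + \langle y, w \rangle + \frac{1}{2} \| R(x, y) \|^2 + c P(\xi),
\end{align*}
and $Z_c(\alpha) = \{ \xi \in Z \mid \Phi_c(\xi) \le \alpha \}$. The quadratic function
$\langle \mu, v \rangle + c |v|^2 / (2p)$ attains its minimum over $v \ge g(x)$ at
$v = v_c(x, \mu)$. Therefore
\begin{equation} \label{eq:Slack}
  \mathscr{L}(x, y, c) = \min_{s \ge 0} \Phi_c(x, y, s) \quad \forall (x, y) \in \Omega \times Y,
\end{equation}
and the residual at the minimizing slack is $w_c(x, y) := (F(x), v_c(x, \mu))$. It vanishes exactly
when $x$ is feasible, $\mu \ge 0$, and $\mu_i g_i(x) = 0$ for all $i$. Thus
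\begin{equation} \label{eq:KKT}
  (x, y) \text{ is a KKT point} \iff w_c(x, y) = 0 \ \text{ and } \ \nabla_x L(x, y) = 0.
\end{equation}

The only result that we quote is the following form of Ekeland's principle \cite{Ekeland}. It
serves solely to remove the fourth assumption (see Remark~\ref{rmrk:NoEkeland}).

\begin{proposition} \label{prp:Ekeland}
Let $K$ be a nonempty closed subset of a Banach space, $\rho \colon K \to [0, +\infty)$ be
continuous, and $\theta > 0$. Then there is $\xi \in K$ such that
$\rho(\xi') \ge \rho(\xi) - \theta \| \xi' - \xi \|$ for all $\xi' \in K$.
\end{proposition}

\section{The proof of Theorem~\ref{thm:Main}}
\label{sect:Proof}

The assumptions of Theorem~\ref{thm:Main} are in force in this section, and we omit arguments that
are clear from the context. We begin with three immediate consequences of the assumptions.

For $x \in V$ the operator $E(x)$ is self-adjoint and $\| E(x) y \| \ge \sqrt{2 \sigma} \| y \|$.
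Hence it is invertible and $\| E(x)^{-1} \| \le 1 / \sqrt{2 \sigma}$.

Next, put $\kappa = \min\{ \phi'(0), 1 / \psi(0) \}$. Then $1 / b \ge \kappa$ on $\Omega$, and by
convexity $\phi'(t) \ge \kappa$ and $\phi(t) \ge \kappa t$ on $\dom \phi$.

Finally, fix $\delta > 0$ so small that $\phi(2 \delta^2) < + \infty$ and $\psi(z) \ge \psi(0) / 2$
for all $z \ge 0$ with $|z| \le \delta$. The closed set
\[
  N = \big\{ x \in X \bigm| \| F(x) \| \le \delta, \ |\max\{ g(x), 0 \}| \le \delta \big\}
\]
contains the feasible set and lies in the interior of $\Omega$. The functions $1 / b$,
$\phi'(\| F \|^2)$ and $\nabla \psi(\max\{ g, 0 \})$ are bounded on $N$.

We prove three lemmas, of which the second is the main step. The constants implied by $O(\cdot)$
depend neither on $c$ nor on $\xi$.

\begin{lemma} \label{lem:Bounds}
For all sufficiently large $c$ and all $\xi = (x, y, s) \in Z_c(\gamma)$ one has
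\[
  x \in V \cap N, \qquad \| y \| + |s| = O(1), \qquad \| w \| = O(c^{-1/2}).
\]
For such $c$ the sets $Z_c(\alpha)$, $\alpha \le \gamma$, are closed in
$X \times Y \times \mathbb{R}^m$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives
$2 P \ge \kappa ( \| w \|^2 + \langle \lambda, F \rangle^2 + \langle \mu, v \rangle^2 )$. Applying
the inequality $\tau + c \kappa \tau^2 / 2 \ge - 1 / (2 c \kappa)$ to
$\tau = \langle \lambda, F \rangle$ and to $\tau = \langle \mu, v \rangle$, we get
\[
  \gamma \ge \Phi_c(\xi)
  \ge f(x) + \frac{c \kappa}{2} \| w \|^2 + \frac{1}{2} \| R \|^2 - \frac{1}{c \kappa}.
\]
Since $s \ge 0$, we have $\| w \|^2 \ge \| F \|^2 + |\max\{ g, 0 \}|^2$. So $x \in V$ as soon as
$c \kappa \ge \max\{ 2 r, 1 / \varepsilon \}$. As $f$ is bounded on $V$, it follows that
$c \| w \|^2$ and $\| R \|$ are $O(1)$. Then $y = E^{-1} (R - A \nabla f)$ and $s = v - g$ are
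$O(1)$ as well, and $x \in N$ for large $c$. Consequently, $Z_c(\alpha)$ is a sublevel set of the
continuous function $\Phi_c$ on the closed set $N \times Y \times \mathbb{R}^m_+$.
\end{proof}

Put $\rho(\xi) = \| w(\xi) \|$, and write $\rho'(\xi; d)$ and $\Phi_c'(\xi; d)$ for the one-sided
derivatives at $\xi$ in a direction $d$.

\begin{lemma} \label{lem:Descent}
There is $C > 0$ such that for all sufficiently large $c$ and all $\xi \in Z_c(\gamma)$ with
$w \ne 0$ one can find a direction $d = (\dot{x}, \dot{y}, \dot{s})$ for which $\xi + t d \in Z$
for small $t > 0$ and
\[
  \| d \| \le C \| w \|, \qquad \rho'(\xi; d) \le - \frac{1}{2} \| w \|, \qquad
  \Phi_c'(\xi; d) \le - \frac{c \kappa}{2} \| w \|^2.
\]
\end{lemma}

\begin{proof}
Let $h = E^{-1} w$, and let $h_1, \ldots, h_m$ be the coordinates of its $\mathbb{R}^m$-component.
Define
\[
  \dot{x} = - A^* h, \qquad \dot{s}_i = - s_i^2 h_i, \qquad
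  \dot{y} = E^{-1} \big( h - D_x R(x, y)[\dot{x}] \big).
\]
By Lemma~\ref{lem:Bounds} and the second assumption, $A$, $s$ and the partial derivative
$D_x R(x, y)$ are $O(1)$. Hence $h$ and $d$ are $O(\| w \|)$. For small $t > 0$ one has
$\xi + t d \in Z$, because $x$ is an interior point of $\Omega$ and
$s_i + t \dot{s}_i = s_i (1 - t s_i h_i)$.

Let a dot denote the right derivative along $\xi + t d$ at $t = 0$. From
$A \dot{x} = - w + \Delta h$, $g_i^2 - s_i^2 = (g_i - s_i) v_i$ and $D_y R = E$ we obtain
\[
  \dot{w} = - w + e, \qquad \dot{R} = h, \qquad \text{where } \
  e = \big( 0, ((g_i - s_i) v_i h_i)_{i = 1}^m \big) = O(\| w \|^2).
\]
Since $\| w \| = O(c^{-1/2})$, this gives $\dot{\rho} \le - \| w \| + \| e \| \le - \| w \| / 2$
for large $c$.

By \eqref{eq:R} and the self-adjointness of $E$,
\[
  \langle R, h \rangle = \langle \nabla f, A^* h \rangle + \langle y, E h \rangle
  = - \langle \nabla f, \dot{x} \rangle + \langle y, w \rangle.
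\]
Hence the terms of first order in $w$ cancel in the derivative of $\Phi_c$:
\begin{equation} \label{eq:Cancel}
\begin{split}
  \dot{\Phi}_c &= \langle \nabla f, \dot{x} \rangle + \langle \dot{y}, w \rangle
  + \langle y, - w + e \rangle + \langle R, h \rangle + c \dot{P}
  \\
  &= \langle \dot{y}, w \rangle + \langle y, e \rangle + c \dot{P} = O(\| w \|^2) + c \dot{P}.
\end{split}
\end{equation}

It remains to differentiate $P$. The map $t \mapsto \max\{ g(x + t \dot{x}), 0 \}$ has a right
derivative at zero of norm at most $\| A \dot{x} \|$. Since $x \in N$ and $y = O(1)$, the weights
$1 + \| \lambda \|^2$ and $1 / p = (1 + |\mu|^2) / b$ are therefore $O(1)$ and have right
derivatives $O(\| w \|)$. In $P$ they multiply $\phi(\| F \|^2)$ and $|v|^2$, which are
$O(\| w \|^2)$. Together with $\dot{w} = - w + e$ this yields
\begin{align*}
  \dot{P} &= - \big( 1 + \| \lambda \|^2 \big) \phi'(\| F \|^2) \| F \|^2 - \frac{|v|^2}{p}
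  + O(\| w \|^3)
  \\
  &\le - \kappa \| w \|^2 + O(\| w \|^3).
\end{align*}
Substituting into \eqref{eq:Cancel} and using $c \| w \| = O(\sqrt{c})$, we get
$\dot{\Phi}_c \le ( - c \kappa + O(\sqrt{c}) ) \| w \|^2$, which proves the last inequality for
large $c$.
\end{proof}

\begin{lemma} \label{lem:ZeroResidual}
Let $c > 0$, $x_0 \in V$ and $w_c(x_0, y_0) = 0$. Then $\mathscr{L}(\cdot, c)$ is Fr\'{e}chet
differentiable at $(x_0, y_0)$. This point is stationary if and only if it is a KKT point, and in
that case $R(x_0, y_0) = 0$ and $\mathscr{L}(x_0, y_0, c) = f(x_0)$.
\end{lemma}

\begin{proof}
The point $x_0$ is feasible, so it is interior to $\Omega$. The map $w_c$ is Lipschitz continuous
near $(x_0, y_0)$ and vanishes at this point. Hence $\langle y - y_0, w_c \rangle$ and the two
penalty terms in \eqref{eq:AugmLagr} are of second order in $(x - x_0, y - y_0)$. Write
$y_0 = (\lambda_0, \mu_0)$. If $\mu_{0i} \ne 0$, then
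$g_i(x_0) = 0 > - c^{-1} p(x_0, \mu_0) \mu_{0i}$, so the $i$-th coordinate of $v_c$ equals $g_i$
near $(x_0, y_0)$. Thus $f(x) + \langle y_0, w_c(x, y) \rangle = L(x, y_0)$ near this point, and
\[
  \mathscr{L}(x, y, c) = L(x, y_0) + \tfrac{1}{2} \| R(x, y) \|^2
  + o\big( \| x - x_0 \| + \| y - y_0 \| \big).
\]
So $\mathscr{L}(\cdot, c)$ is differentiable at $(x_0, y_0)$, with gradient
$( \nabla_x L + (D_x R)^* R, \, E R )$. As $E$ is invertible, the gradient vanishes if and only if
$R = 0$ and $\nabla_x L = 0$. Since $\Delta(x_0) y_0 = 0$, the second equality implies the first by
\eqref{eq:R}. The claims now follow from \eqref{eq:KKT} and \eqref{eq:AugmLagr}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
Choose $c_*$ so that Lemmas~\ref{lem:Bounds} and \ref{lem:Descent} hold for all $c \ge c_*$, and
fix $c \ge c_*$.

\textit{Statement 1.} On $V$ define the continuous map $y(x) = - E(x)^{-1} A(x) \nabla f(x)$. By
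\eqref{eq:R}, $y(x)$ is the only solution of $R(x, y) = 0$. Taking $s = - g(x)$ in
\eqref{eq:Slack} gives
\begin{equation} \label{eq:Upper}
  \mathscr{L}(x, y(x), c) \le f(x)
  \quad \text{for all feasible } x \text{ with } f(x) \le \gamma + \varepsilon.
\end{equation}
Hence $\inf \mathscr{L}(\cdot, c) \le f_*$.

For the opposite inequality, suppose that $Z_c(\alpha) \ne \emptyset$ for some $\alpha < f_*$. Let
$\xi$ be given by Proposition~\ref{prp:Ekeland} for the function $\rho$ on the closed set
$Z_c(\alpha)$, with $\theta = 1 / (4C)$. If $w(\xi) \ne 0$, take $d$ from Lemma~\ref{lem:Descent}.
Since $\Phi_c'(\xi; d) < 0$, the point $\xi + t d$ stays in $Z_c(\alpha)$ for small $t > 0$. So
$\rho'(\xi; d) \ge - \theta \| d \| \ge - \| w \| / 4$, contrary to that lemma. If $w(\xi) = 0$,
then $x$ is feasible and $\alpha \ge \Phi_c(\xi) \ge f(x) \ge f_*$, again a contradiction. Thus
$\Phi_c \ge f_*$ on $Z$, and $\mathscr{L}(\cdot, c) \ge f_*$ by \eqref{eq:Slack}.

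\textit{Statement 3.} Let $(x, y) \in S_c(\gamma)$ be a stationary point or a local minimizer, and
let $s$ be the minimizing slack in \eqref{eq:Slack}. Then $\xi = (x, y, s) \in Z_c(\gamma)$,
$x \in V$ and $w = w_c(x, y)$. If $w \ne 0$, then Lemma~\ref{lem:Descent} gives, as
$t \downarrow 0$,
\[
  \mathscr{L}(x + t \dot{x}, y + t \dot{y}, c) \le \Phi_c(\xi + t d)
  \le \mathscr{L}(x, y, c) - \frac{c \kappa}{2} \| w \|^2 t + o(t),
\]
which is impossible in either case. So $w = 0$. By Lemma~\ref{lem:ZeroResidual}, in either case
$(x, y)$ is stationary and is a KKT point with $f(x) = \mathscr{L}(x, y, c) \le \gamma$.
Conversely, a KKT point with $f(x) \le \gamma$ has $x \in V$ and $w_c(x, y) = 0$. By the same lemma
it is stationary and $\mathscr{L}(x, y, c) = f(x) \le \gamma$.

\textit{Statement 2.} A global minimizer has the value $f_* < \gamma$, so by the preceding
paragraph it is a KKT point with $f(x) = f_*$. Conversely, at such a KKT point
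$\mathscr{L}(x, y, c) = f_*$, which is the infimum.

\textit{Statement 4.} We have seen that a local minimizer $(x_*, y_*) \in S_c(\gamma)$ is a KKT
point with $f(x_*) \le \gamma$. In particular $R(x_*, y_*) = 0$, that is, $y_* = y(x_*)$. For
feasible $x$ close to $x_*$ one has $f(x) \le \gamma + \varepsilon$, and $y(x)$ is close to $y_*$.
Hence by \eqref{eq:Upper}
\[
  f(x_*) = \mathscr{L}(x_*, y_*, c) \le \mathscr{L}(x, y(x), c) \le f(x). \qedhere
\]
\end{proof}

\begin{remark} \label{rmrk:NoEkeland}
For the theorem as stated in \cite{PartII}, Ekeland's principle is not needed. Suppose that
$\mathscr{L}(\cdot, c_n)$ has a global minimizer for some $c_n \ge c_*$. It lies in
$S_{c_n}(\gamma)$ by \eqref{eq:Upper}, so by the proof of Statement~3 it is a KKT point and its
value is at least $f_*$. By \eqref{eq:Slack} the function $\mathscr{L}$ is non-decreasing in $c$.
Hence $\mathscr{L}(\cdot, c) \ge f_*$ for all $c \ge c_n$.
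\end{remark}

\section{An application to optimal control}
\label{sect:Control}

In \cite[Sect.~4]{PartII} the problem of steering a linear evolution equation to a given state with
least energy is reduced to
\[
  \min_{u \in U} \enspace \tfrac{1}{2} \| u \|^2 \quad \text{subject to} \quad
  F_T u = \widehat{x}_T.
\]
Here the input map $F_T$ is a bounded linear operator from the space $U$ of $L^2$-controls to the
state space $\mathscr{H}$. We regard both as real Hilbert spaces. With $\phi(t) \equiv t$ and
$\lambda \in \mathscr{H}$, formula \eqref{eq:AugmLagr} becomes
\begin{multline*}
  \mathscr{L}(u, \lambda, c) = \frac{1}{2} \| u \|^2
  + \langle \lambda, F_T u - \widehat{x}_T \rangle
  \\
  + \frac{c}{2} \big( 1 + \| \lambda \|^2 \big) \| F_T u - \widehat{x}_T \|^2
  + \frac{1}{2} \| F_T (u + F_T^* \lambda) \|^2.
\end{multline*}
This function is called \textit{globally exact} if Statement~2 of Theorem~\ref{thm:Main} holds for
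all large $c$. The case of a surjective $F_T$ is treated in \cite{PartII}, and the last remark of
that paper asks whether a closed range is enough. An elementary reduction shows that it is.

\begin{theorem}
If the range of $F_T$ is closed and contains $\widehat{x}_T$, then $\mathscr{L}(u, \lambda, c)$ is
globally exact.
\end{theorem}

\begin{proof}
Let $H$ be the range of $F_T$, and view the constraint as an equation in $H$. The sets
$\Omega_r(\gamma + \varepsilon)$ are bounded. The operator $E = F_T F_T^*$ does not depend on $u$
and is invertible on $H$, because $F_T$ maps onto $H$. So Theorem~\ref{thm:Main} applies to the
restriction of $\mathscr{L}(\cdot, c)$ to $U \times H$. Let $c \ge c_*$.

Write $\lambda \in \mathscr{H}$ as $\lambda_0 + \lambda_1$ with $\lambda_0 \in H$ and
$\lambda_1 \perp H$. Then $F_T^* \lambda_1 = 0$, so the KKT conditions do not involve $\lambda_1$,
and
\[
  \mathscr{L}(u, \lambda, c) = \mathscr{L}(u, \lambda_0, c)
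  + \frac{c}{2} \| \lambda_1 \|^2 \| F_T u - \widehat{x}_T \|^2.
\]
The last term is nonnegative. It vanishes when $(u, \lambda_0)$ minimizes the restriction, since
$u$ is then feasible. Hence $(u, \lambda)$ is a global minimizer if and only if $(u, \lambda_0)$
minimizes the restriction, and the claim follows.
\end{proof}

\end{document}
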